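# Asymptotically Sharp Resolution Limits for One-Round Low-Bit Median Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-bit personalized federated learning coordinates clients through a consensus on sketched parameters. In the recent method pFedLMS, each of $K$ clients uploads one of $T+1$ symbols per coordinate. Majority voting then returns an interval that contains the clients' median and has width $1/(T+1)$ on the reference quantile scale. We determine how far this resolution can be improved with the same uplink. We consider a single upload from equally weighted clients and allow the interval to miss the median by $\varepsilon K$ ranks. Deterministic coordinate-wise protocols gain at most a factor $2/(1-2\varepsilon)$. Shared randomness gains much more. Fix $T$ and $\varepsilon\in(0,1/2)$, and let the failure probability $\delta$ per coordinate tend to zero with $\Lambda=K/\ln(1/\delta)\to\infty$. We construct a modulo quantizer that attains width

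$$\exp\Big(-(1-o(1))\,\pi c_T\,\varepsilon\sqrt{\Lambda/2}\Big),\qquad c_T=\frac{\sqrt{T(T+2)}+T\sqrt{2T+1}}{\sqrt3\,(T+1)}.$$

No coordinate-wise protocol improves this exponent by more than a factor $(1-2\varepsilon)^{-1/2}$, so the constant is optimal for every $T$ as $\varepsilon\to0$. If the same payload may jointly encode $m\gg\Lambda$ coordinates, we find the exact leading exponent for every fixed $\varepsilon$ and show that subsampling attains it. Both converses rest on sharp estimates for the Hilbert transform.

**Keywords:** federated learning; multi-threshold quantization; distributed median; communication lower bounds; Hilbert transform

## 1. Introduction

Personalized federated learning lets clients keep different models while sharing information through a server. When bandwidth is scarce, this information must be compressed to a few bits. The method pFed1BS [2] exchanges the signs of random sketches. Its successor pFedLMS, due to Zhang, Hou, Cheng, Feng and Gong [1], compares each sketched coordinate with $T$ thresholds and uploads the resulting $(T+1)$-ary symbol. A majority vote at each threshold determines an interval toward which the clients are regularized. Lemmas 2 and 3 of [1] justify the extra thresholds by a resolution gain: the interval has reference probability $1/(T+1)$.

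This guarantee does not improve with the number of clients. The server receives $K\log_2(T+1)$ bits about a coordinate and extracts only $\log_2(T+1)$ bits of resolution. If all clients held the same value, they could report different digits of it. Under heterogeneous data, however, a client does not know which of its digits will decide its position relative to the median. It is therefore unclear how much of the uplink can be converted into resolution.

We answer this question for large $K$, allowing a fixed rank slack. Table 1 summarizes the results. The randomized protocols need only a shared seed, which pFedLMS already uses to generate its sketches.

| Protocol class | Slack | Width $\Delta$ of the consensus interval |
|---|---|---|
| pFedLMS [1] | $0$ | $\Delta=1/(T+1)$ |
| Deterministic, coordinate-wise | $\varepsilon$ | $\Delta\ge(1/2-\varepsilon)/(T+1)$ |
| Random thresholds | $\varepsilon$ | $\Delta\ge(1-\delta)/(KT+1)$ |
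| Randomized, coordinate-wise | $\varepsilon$ | optimal $\ln(1/\Delta)\sim\pi c_T\varepsilon\sqrt{\Lambda/2}$, within a factor $(1-2\varepsilon)^{-1/2}$ |
| Randomized, $m\gg\Lambda$ coordinates jointly | $\varepsilon$ | optimal $\ln(1/\Delta)\sim\frac12\Lambda\ln(T+1)\ln\frac1{1-4\varepsilon^2}$ |

*Table 1. One upload of $\log_2(T+1)$ bits per client and coordinate, with equal weights. The last two rows assume fixed $T$ and $\varepsilon>0$, with $\delta\to0$ and $\Lambda=K/\ln(1/\delta)\to\infty$.*

### 1.1. Main Contributions

In the setting of Table 1, we prove the following.

1) The resolution of pFedLMS is optimal within a factor $2/(1-2\varepsilon)$ among deterministic coordinate-wise protocols, even with arbitrary client-specific encoders.

2) Wrapping each value around a circle at a random frequency, before applying the same thresholds, reduces the width to $\exp(-\Theta(\sqrt\Lambda))$. The server decodes by an explicit interval search.

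3) The constant in this exponent is optimal among all coordinate-wise protocols as $\varepsilon\to0$, for each fixed $T$. The proof uses a sharp inequality for partitions of the circle into $T+1$ measurable sets.

4) For arbitrary joint encoders of a long layer, we determine the leading exponent at every fixed $\varepsilon$. No code beats reporting a subset of coordinates at full resolution, to first order.

### 1.2. Related Work

Quantile estimation from short messages is well understood when the server can give feedback. Rajagopal and Wainwright [3] study feedback protocols under communication constraints. With adaptive threshold queries the problem becomes noisy binary search [4], for which Gretta and Price [5] obtain sharp constants. The number of queries then grows as $\log(1/\Delta)$. Our clients upload simultaneously, and in the coordinate-wise setting their number grows as $\log^2(1/\Delta)$.

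Another line of work uses non-monotone quantizers. Boufounos [8] introduced dithered periodic quantizers that give exponentially fine resolution for a single signal, and our encoder is of this type. Miao [7] and Lau and Scarlett [6] obtain order-optimal non-adaptive one-bit estimators of a mean under moment assumptions. The latter also quantify the cost of restricting queries to a few intervals. We estimate a median and make no assumption on how the values are spread.

The closest results concern non-interactive local privacy on a domain of size $N$, which corresponds to $1/\Delta$. Edmonds, Nikolov and Ullman [10] prove that estimating a distribution function needs $\Omega(\log^2N)$ users; see [12] for recent results under density assumptions. For the median, Aamand et al. [11] derive a lower bound of order $\log^2N$ and an upper bound of order $\log^3N$ from the hierarchical mechanism [9], at constant accuracy and privacy. The bounds in [10, 11] concern a different constraint and do not identify leading constants.

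Our converses use the standard method of averaging a divergence over a family of perturbations [17]. We take the Hilbert kernel as the hard perturbation, as Srinivasan and Yehudayoff [13] did to find the sharp complex discrepancy of greater-than. We also use the fact that the distribution of the Hilbert transform of an indicator depends only on the measure of the set [14, 15], and an inequality of Pichorides [16]. To our knowledge, the partition inequality, the constants $c_T$ and both error exponents are new, including for $T=1$.

## 2. Problem Formulation

Fix a sketched coordinate, and let $y_k$ be its value at client $k$. The thresholds of pFedLMS are $\bar\mu+\bar\sigma\Upsilon^{-1}(t/(T+1))$, where $\Upsilon$ is the standard normal distribution function. We treat $\bar\mu$ and $\bar\sigma>0$ as fixed and known, and set

$$x_k=\Upsilon\big((y_k-\bar\mu)/\bar\sigma\big).$$

The thresholds become $t/(T+1)$, $t=1,\dots,T$. We allow arbitrary inputs $x_k\in[0,1]$. Where the reference density is at least $f_{\min}$, width $\Delta$ on this scale gives width at most $\Delta/f_{\min}$ on the original scale, as in [1, Lemma 3].

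For $0\le\varepsilon<1/2$, call $x$ an *$\varepsilon$-median* if at most $(1/2+\varepsilon)K$ inputs lie strictly below it and at most $(1/2+\varepsilon)K$ lie strictly above it. These points form a nonempty interval $[x_-,x_+]\subset[0,1]$, and

$$\#\{k:x_k\ge x_-\}>(\tfrac12+\varepsilon)K,\qquad \#\{k:x_k\le x_+\}>(\tfrac12+\varepsilon)K.\tag{1}$$

A consensus interval is *valid* if it meets $[x_-,x_+]$.

With equal weights, the vote of pFedLMS at threshold $t$ is positive exactly when the $\lceil K/2\rceil$-th largest input is at least $t/(T+1)$. This is the threshold decomposition of the median [19]. Thus pFedLMS always returns a valid interval with $\varepsilon=0$ and width $1/(T+1)$.

We compare it with all protocols having the same uplink. In a *protocol of width $\Delta$ for $m$ coordinates*, each client holds a vector in $[0,1]^m$. All parties share a random seed independent of the inputs. Each client sends one of $(T+1)^m$ messages, chosen as a measurable function of its vector and the seed. The server then outputs a closed interval of length at most $\Delta$ for each coordinate.

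The *failure probability* is the supremum, over inputs and coordinates, of the probability that the interval for that coordinate is invalid. Let $\delta_m(K,\Delta)$ be its infimum over protocols. The case $m=1$ describes *coordinate-wise* protocols, which keep the symbol format of [1].

The first lemma shows that large gains in this format require both randomness and non-monotone encoders.

**Lemma 1 (Two barriers).** *Consider a coordinate-wise protocol of width $\Delta$.*

*(a) If it is deterministic and never fails, then $\Delta\ge(1/2-\varepsilon)/(T+1)$.*

*(b) If its failure probability is $\delta$ and, for every seed, every encoder partitions $[0,1]$ into at most $T+1$ intervals, then $\Delta\ge(1-\delta)/(KT+1)$.*

Throughout, write

$$S=\ln\frac1\Delta,\qquad p=\frac1{T+1},\qquad \kappa(\varepsilon)=-\frac12\ln(1-4\varepsilon^2),$$

$$a_T=\sqrt{\frac{1-p^2}{3}},\qquad b_T=\sqrt{\frac{(1-p)^2(2-p)}{3p}},\qquad c_T=a_T+b_T.\tag{2}$$

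Let $\mathbb T=\mathbb R/\mathbb Z$ carry Lebesgue measure, and let $\{x\}$ denote the fractional part of $x$. The Hilbert transform $H$ on $\mathbb T$ is the Fourier multiplier $-i\operatorname{sgn}(j)$, with $\operatorname{sgn}(0)=0$. Integrals without limits are over $\mathbb T$.

## 3. Algorithm Design

### 3.1. Coordinate-Wise Protocol

The server evaluates each symbol through a periodic score function. Let $A=[-p/2,p/2]\subset\mathbb T$.

**Lemma 2 (Score function).** *For every $\gamma\in(0,1)$ there is an odd real trigonometric polynomial $\phi$ such that*

$$\frac1p\int_A\phi^2\le1,\qquad \int\phi^2\le1,\qquad J\triangleq\frac{\pi}{2p}\int\phi\,H\mathbf 1_A\ge(1-\gamma)\frac{\pi c_T}{2}.\tag{3}$$

Fix such a $\phi$ and a constant $L\ge1$, and put $W=S+2L+2$.

**Client encoding.** The seed provides independent variables $\lambda_k$ uniform on $[-L,S+L+2]$ and $U_k$ uniform on $[0,1)$. Client $k$ uploads

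$$q_k=\big\lfloor(T+1)\{e^{\lambda_k}x_k+U_k\}\big\rfloor\in\{0,\dots,T\}.\tag{4}$$

**Server vote.** For any $z\in[0,1]$, the server can compute

$$Z_k(z)=\frac WJ\,\phi\Big(p\big(q_k+\tfrac12\big)-U_k-e^{\lambda_k}z\Big).$$

This acts as a noisy vote of client $k$ at the threshold $z$, although $z$ is chosen after the upload. Let $n=\lceil S/\ln(3/2)\rceil$. For $0\le j<n$, define

$$s_j=\ln\big(6(3/2)^j\big),\qquad \omega_j(\lambda)=\frac1L\int_0^L\mathbf 1\{\lambda\le s_j+t\}\,dt,$$

$$R_j(z)=\frac1K\sum_{k=1}^K\omega_j(\lambda_k)Z_k(z).\tag{5}$$

Note that $0<s_j<S+2$. The weights $\omega_j$ remove the high frequencies that step $j$ of the search does not need.

> **Algorithm 1: Consensus by random modulo quantization**
>
> 1. Each client uploads the symbol (4).
> 2. The server sets $I_0=[0,1]$.
> 3. For $j=0,\dots,n-1$, let $z_j$ be the midpoint of $I_j$. If $R_j(z_j)\ge0$, let $I_{j+1}$ be the closed right two thirds of $I_j$. Otherwise, let it be the closed left two thirds.
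> 4. The server broadcasts $I_n$, whose length is at most $\Delta$.

### 3.2. Joint Protocol

Divide $[0,1]$ into $N=\lceil1/\Delta\rceil$ equal cells, where $N\ge T+1$. One message can specify the cells of $g=\lfloor m\ln(T+1)/\ln N\rfloor\le m$ coordinates.

List the coordinates cyclically until there are $Kg$ entries. Cut the list into $K$ consecutive blocks of length $g$, and assign the blocks to clients by a uniformly random permutation. Each coordinate lies in at least $M=\lfloor Kg/m\rfloor$ blocks. The server uses the first $M$ of them and returns the closed cell containing a median of the sampled values.

### 3.3. Communication Cost

Both protocols have the uplink payload of pFedLMS. Their output takes $O(S)$ bits per coordinate, and order $S$ is necessary to describe an interval at this resolution. In our asymptotic regimes $S=o(K)$. The downlink is therefore negligible if the broadcast is counted once, but not if it is charged separately to every client. For fixed $\phi$ and $L$, Algorithm 1 uses $O(KS)$ evaluations of elementary functions per coordinate.

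## 4. Theoretical Analysis

The main difficulty is that an arbitrary encoder can carry information about many scales at once. We handle all scales together through the Hilbert transform.

**Assumption 1.** The parameters $T\ge1$ and $\varepsilon\in(0,1/2)$ are fixed, and limits are taken along sequences with $\Delta\to0$.

Constants $c,C>0$ may depend on fixed parameters, but never on $K$, $m$, $\Delta$, the inputs or the protocol.

**Lemma 3 (Energy inside and outside a set).** *If $B\subset\mathbb T$ has measure $b$, then*

$$\int_B(H\mathbf 1_B)^2=\frac{b(1-b^2)}3,\qquad \int_{\mathbb T\setminus B}(H\mathbf 1_B)^2=\frac{b(1-b)(2-b)}3.$$

These identities are an instance of the rigidity studied in [14, 15]; we include a short proof. They determine both the score function and the following inequality.

**Lemma 4 (Partition inequality).** *There is $w_T\in[0,1/2]$ such that every measurable partition $B_0,\dots,B_T$ of $\mathbb T$, with measures $p_0,\dots,p_T$, satisfies*

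$$\sum_{t:\,p_t>0}\int\frac{(H\mathbf 1_{B_t})^2}{(1-w_T)p_t+w_T\mathbf 1_{B_t}}\le c_T^2.$$

*Equality holds when all the sets have the same measure.*

**Lemma 5 (Moments of the votes).** *There is $C$, depending only on $T$ and $\phi$, such that the following hold for all $x_k,z\in[0,1]$ and $j<n$.*

*(a) $|\mathbb E[\omega_j(\lambda_k)Z_k(z)]|\le1+C/L$. If $|x_k-z|\ge e^{-s_j}$, this expectation is within $C/L$ of $\operatorname{sgn}(x_k-z)$.*

*(b) $|\mathbb E[Z_k(z)\mathbf 1\{\lambda_k>s_j\}]|\le C$.*

*(c) $|Z_k(z)|\le CW$ and $\mathbb E Z_k(z)^2\le W(W+C)/J^2$.*

We next define the hard distributions. Fix

$$\varepsilon'\in(\varepsilon,\tfrac12),\qquad \beta\in(2\varepsilon',1),\qquad w\in[0,\tfrac12],\qquad h\in(0,\tfrac14),$$

and put $\varrho=2\varepsilon'/\beta<1$. With $r=1-\Delta S$, let $P$ and $Q$ be the Poisson and conjugate Poisson kernels:

$$P(u)+iQ(u)=\frac{1+re^{2\pi iu}}{1-re^{2\pi iu}},\qquad \|Q\|_1=\frac2\pi\ln\frac{1+r}{1-r}=(1+o(1))\frac{2S}\pi.\tag{6}$$

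For $\sigma\in\{-1,0,1\}$, define the probability density

$$g_\sigma=(1-\beta)(1-w+wP)+\frac{\beta|Q|+2\sigma\varepsilon'Q}{\|Q\|_1}.\tag{7}$$

It describes a client's offset from a hidden center. The first term mixes distant clients with clients very near the center. The second spreads a left–right imbalance evenly over logarithmic distances. Note that $|g_{\pm1}-g_0|\le\varrho g_0$.

A *channel* is a finite family $f=(f_t)$ of nonnegative measurable functions on $\mathbb T$ with sum one. Write $p_t=\int f_t$, omit symbols with $p_t=0$, and define

$$\Pi_\sigma^\zeta(t)=\int f_t(\zeta+u)g_\sigma(u)\,du,\qquad \mathcal I(f)=\sum_t\int f_t\ln\frac{f_t}{p_t},$$

$$\mathcal D(f)=\int\max_{\sigma=\pm1}\mathrm{KL}\big(\Pi_0^\zeta\,\|\,\Pi_\sigma^\zeta\big)\,d\zeta.$$

A protocol and a seed induce channels $f^{k,i,\alpha}$ for $\alpha\in[0,1-h]$. For $u\in[0,1)$, the value $f_t^{k,i,\alpha}(u)$ is the probability that client $k$ sends $t$ when its $i$-th coordinate is $\alpha+hu$ and its other coordinates are independent and uniform on $[0,1]$.

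**Lemma 6 (Reduction to testing).** *Suppose that*

$$\bar D\ge\frac1{1-2h}\sum_{k=1}^K\mathbb E\int_0^{1-h}\mathcal D(f^{k,i,\alpha})\,d\alpha,$$

*where the expectation is over the seed and a uniform coordinate $i$. For all sufficiently small $\Delta$, the failure probability is at least*

$$\tfrac14\exp\big(-\bar D-C\sqrt{\bar D}\big)-e^{-cK}.$$

**Lemma 7 (Information in one message).** *The following bounds hold uniformly in $f$.*

*(a) If $w=w_T$ and $f$ consists of the indicators of a partition into at most $T+1$ sets, then*

$$\mathcal D(f)\le(1+o(1))\frac{\pi^2c_T^2\varepsilon'^2}{2(1-\beta)S^2}.$$

*(b) If $w=0$, then every channel satisfies*

$$\mathcal D(f)\le\frac{\kappa(\varrho/2)\,\mathcal I(f)+o(1)\,(1+\mathcal I(f))}{S}.$$

We can now state the main results.

**Theorem 1 (Coordinate-wise protocols).** *Under Assumption 1, if $K/S^2\to\infty$, then*

$$(1-o(1))\frac{\pi^2c_T^2\varepsilon^2K}{2S^2}\ \le\ \ln\frac1{\delta_1(K,\Delta)}\ \le\ \frac{1+o(1)}{1-2\varepsilon}\cdot\frac{\pi^2c_T^2\varepsilon^2K}{2S^2}.$$

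*With suitable fixed $\phi$ and $L$, Algorithm 1 attains any prescribed fraction less than one of the exponent on the left.*

**Theorem 2 (Joint protocols).** *Under Assumption 1, if $K/S\to\infty$ and $m/S\to\infty$, then*

$$\ln\frac1{\delta_m(K,\Delta)}=(1+o(1))\frac{\kappa(\varepsilon)K\ln(T+1)}{S}.$$

*The protocol of Section 3.2 attains this exponent. The upper bound on the exponent holds for every $m$.*

Let $\Delta_m^\star=\inf\{\Delta:\delta_m(K,\Delta)\le\delta\}$ be the optimal width.

**Corollary 1 (Optimal resolution).** *Fix $T\ge1$ and $\varepsilon\in(0,1/2)$. If $\delta\to0$ and $\Lambda=K/\ln(1/\delta)\to\infty$, then*

$$1-o(1)\le\frac{\ln(1/\Delta_1^\star)}{\pi c_T\varepsilon\sqrt{\Lambda/2}}\le\frac{1+o(1)}{\sqrt{1-2\varepsilon}}.$$

*If also $m/\Lambda\to\infty$, then $\Delta_m^\star=(T+1)^{-(1+o(1))\kappa(\varepsilon)\Lambda}$.*

Theorem 1 gives the value of additional thresholds at small slack. At fixed resolution and confidence, the required number of clients is proportional to $1/c_T^2$. Here $c_1^2=1$, $c_3^2\approx2.91$, $c_7^2\approx6.40$, and $c_T^2\sim2T/3$. Thus the three-bit alphabet used in the experiments of [1] saves a factor of about $6.4$ in clients over one bit. Under joint coding, Theorem 2 shows that the saving is a factor of three.

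The two terms of $c_T$ correspond to two kinds of clients. A client very close to the queried threshold reports the arc containing that threshold, while a distant client reports a nearly uniform arc. The two constraints in (3) equalize the noise in these cases. The weight $w_T$ in Lemma 4 is their least favorable mixture.

**Remark 1.** Theorem 1 also holds when the inputs are independent samples from an unknown distribution and the target is a population $\varepsilon$-median. For fixed $\varepsilon''<\varepsilon$, all empirical $\varepsilon''$-medians are population $\varepsilon$-medians except with probability $2e^{-cK}$, which is negligible. The hard inputs in Lemma 6 are independent and identically distributed given the center and $\sigma$.

## 5. Conclusion

The $1/(T+1)$ resolution of multi-threshold voting is essentially optimal for deterministic coordinate-wise consensus. With a shared seed and a fixed rank slack, the same uplink gives log-resolution of order $\sqrt{K/\ln(1/\delta)}$ in the symbol format and $K/\ln(1/\delta)$ under joint coding. We determined the leading constant as the slack vanishes in the first case, and at every fixed slack in the second.

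The factor $1-2\varepsilon$ in Theorem 1 remains open at fixed slack. Our results are asymptotic and concern the aggregation step with equal weights. They do not imply better trained models, or a gain for the twenty clients used in [1].

## Appendix A. Proof of Theorems and Lemmas

### A.1. Proof of Theorem 1

**Achievability.** Fix $\gamma\in(0,1)$ and take $\phi$ from Lemma 2. Choose $L$ so that the error $C/L$ in Lemma 5(a) is at most $\gamma\varepsilon$. Fix the inputs.

If Algorithm 1 fails, then for some $j$ the interval $I_j$ meets $[x_-,x_+]$ and $I_{j+1}$ does not. Suppose that this step keeps the left two thirds. The other case is symmetric, with $x_+$ in place of $x_-$. Since $|I_j|=6e^{-s_j}$, the point $z=z_j$ satisfies $R_j(z)<0$ and

$$e^{-s_j}\le x_--z\le3e^{-s_j}.\tag{8}$$

The search can visit fewer than $2^n\le2e^{2S}$ pairs $(j,z)$ over all its branches. Let $\mathcal Z$ be the deterministic set of those that satisfy (8). By (1) and Lemma 5(a), every $(j,z)\in\mathcal Z$ has

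$$\mathbb ER_j(z)\ge(\tfrac12+\varepsilon)(1-\gamma\varepsilon)-(\tfrac12-\varepsilon)(1+\gamma\varepsilon)=(2-\gamma)\varepsilon.\tag{9}$$

We compare all these statistics with a single martingale. Let $\mathcal F_j$ reveal, for each $k$, whether $\lambda_k\le s_j$ and, if so, the pair $(\lambda_k,U_k)$. These $\sigma$-fields increase with $j$. Put

$$Y_{k,j}=\mathbb E[Z_k(x_-)\mid\mathcal F_j],\qquad M_j=\frac1K\sum_k\big(Y_{k,j}-\mathbb EZ_k(x_-)\big).$$

For $(j,z)\in\mathcal Z$, let $E_k=\omega_j(\lambda_k)Z_k(z)-Y_{k,j}$. The variables $E_k$ are independent, and

$$R_j(z)-\mathbb ER_j(z)=M_j+\frac1K\sum_k(E_k-\mathbb EE_k).\tag{10}$$

On $\{\lambda_k\le s_j\}$ we have $E_k=Z_k(z)-Z_k(x_-)$. Since $\phi$ is Lipschitz, (8) gives $|E_k|\le CWe^{\lambda_k-s_j}$ there.

The complementary event has probability $\pi_j\ge L/W$. On it, $|Y_{k,j}|\le C/\pi_j$ by Lemma 5(b), and $\omega_j(\lambda_k)$ vanishes unless $\lambda_k\le s_j+L$. Consequently $|E_k|\le CS$ and

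$$\mathbb EE_k^2\le CW\int_{-\infty}^{s_j}e^{2(\lambda-s_j)}\,d\lambda+CWL+\frac C{\pi_j}\le CS.$$

By Bernstein's inequality and a union bound, the last term of (10) has absolute value at most $\gamma\varepsilon$ throughout $\mathcal Z$, except with probability

$$4\exp(2S-cK/S).\tag{11}$$

Outside this event, (9) and (10) show that a failure of the type considered forces $\min_jM_j\le-t$, where $t=2(1-\gamma)\varepsilon$.

Now $M_j$ is the Doob martingale of $M_\infty=K^{-1}\sum_k(Z_k(x_-)-\mathbb EZ_k(x_-))$. Doob's maximal inequality gives

$$\Pr(\min_jM_j\le-t)\le e^{-\theta t}\,\mathbb Ee^{-\theta M_\infty}\qquad(\theta>0).$$

The moment generating function bound behind Bernstein's inequality, together with Lemma 5(c), therefore yields

$$\Pr(\min_jM_j\le-t)\le\exp\left(-\frac{Kt^2}{2W(W+C)/J^2+CWt}\right)\le\exp\left(-(1-o(1))(1-\gamma)^4\frac{\pi^2c_T^2\varepsilon^2K}{2S^2}\right).$$

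Since $K/S^2\to\infty$, the quantity (11) is eventually at most $e^{-cK/(2S)}$, which is negligible in comparison. Adding the symmetric case costs a factor of two. As $\gamma$ is arbitrary, the left inequality follows.

**Converse.** For $m=1$ and a fixed seed, every channel $f^{k,1,\alpha}$ is a partition into at most $T+1$ sets. Take $w=w_T$. By Lemma 7(a), we can apply Lemma 6 to every protocol with

$$\bar D=(1+o(1))\frac{1-h}{1-2h}\cdot\frac{\pi^2c_T^2\varepsilon'^2K}{2(1-\beta)S^2}.$$

Here $\bar D\to\infty$ and $\bar D=o(K)$, so $\ln(1/\delta_1)\le(1+o(1))\bar D$. After taking the limit superior, let $h\downarrow0$, $\beta\downarrow2\varepsilon'$ and $\varepsilon'\downarrow\varepsilon$. ∎

### A.2. Proof of Theorem 2

**Achievability.** In Section 3.2, the $M$ clients used for a given coordinate form a uniform sample without replacement. The hypotheses give $M=(1+o(1))K\ln(T+1)/S$.

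If the output is invalid, at least half of the sample lies below $x_-$, or at least half lies above $x_+$. By (1), each of these regions contains less than a fraction $1/2-\varepsilon$ of the clients. Hoeffding's relative-entropy bound holds for sampling without replacement [18, Theorems 1 and 4]. It bounds each event by

$$\exp\Big(-M\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-\varepsilon)\big)\Big)=e^{-M\kappa(\varepsilon)}.$$

**Converse.** Fix the seed and a client $k$. Give the client a uniform input $X\in[0,1]^m$, and let $I_{k,i}$ be the mutual information between $X_i$ and its message. The coordinates are independent and the message has entropy at most $m\ln(T+1)$. Hence

$$\frac1m\sum_iI_{k,i}\le\ln(T+1).\tag{12}$$

Let $\mathsf W$ be the law of the message and $\mathsf W_x$ its law given $X_i=x$. Mutual information is the minimum, over reference output laws, of the average divergence from that law. Therefore

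$$\mathcal I(f^{k,i,\alpha})\le\frac1h\int_\alpha^{\alpha+h}\mathrm{KL}(\mathsf W_x\|\mathsf W)\,dx,\qquad\text{so}\qquad\int_0^{1-h}\mathcal I(f^{k,i,\alpha})\,d\alpha\le I_{k,i}.$$

Take $w=0$. By (12) and Lemma 7(b), we can apply Lemma 6 with

$$\bar D=(1+o(1))\frac{\kappa(\varrho/2)K\ln(T+1)}{(1-2h)S}.$$

Again $\bar D\to\infty$ and $\bar D=o(K)$, so $\ln(1/\delta_m)\le(1+o(1))\bar D$. Finally let $h\downarrow0$, $\beta\uparrow1$ and $\varepsilon'\downarrow\varepsilon$. ∎

### A.3. Proof of Corollary 1

For a constant $a>0$, take $S=a\sqrt\Lambda$. Then $S\to\infty$ and $K/S^2=a^{-2}\ln(1/\delta)\to\infty$. By Theorem 1, eventually $\delta_1<\delta$ if $2a^2<\pi^2c_T^2\varepsilon^2$, and $\delta_1>\delta$ if $2a^2(1-2\varepsilon)>\pi^2c_T^2\varepsilon^2$. The first claim follows because $\delta_1$ is nonincreasing in $\Delta$. For the second, take $S=a\Lambda$ and apply Theorem 2 in the same way. ∎

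### A.4. Proof of Lemma 1

(a) Give every client the same value $x$. The output $[u,v]$ must contain $x$. Let $B_k$ be the set of values that client $k$ encodes by the same symbol as $x$. Replacing each input by any point of $B_k$ leaves the output unchanged. Validity thus requires that at most $(1/2+\varepsilon)K$ of these sets contain a point below $u$.

At least $(1/2-\varepsilon)K$ clients therefore satisfy $\inf B_k\le x\le\inf B_k+\Delta$. For a given client, all such $x$ lie in a union of $T+1$ intervals of length $\Delta$. Integrating over $x$ gives $(1/2-\varepsilon)K\le K(T+1)\Delta$.

(b) Fix the seed and let the common input $x$ range over $[0,1]$. The vector of messages takes at most $KT+1$ values. The output therefore contains $x$ on a set of measure at most $(KT+1)\Delta$. Averaging over the seed proves the claim. ∎

### A.5. Proof of Lemma 2

The function $v=H\mathbf 1_A$ is odd. By Lemma 3 and (2),

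$$\int_Av^2=pa_T^2,\qquad\int_{\mathbb T\setminus A}v^2=\frac{p^2b_T^2}{1-p}.$$

Define $\phi_0=v/a_T$ on $A$ and $\phi_0=(1-p)v/(pb_T)$ elsewhere. Then

$$\int_A\phi_0^2=p,\qquad\int\phi_0^2=1,\qquad\int\phi_0v=pc_T.$$

The Fourier partial sums of $\phi_0$ are odd and converge to it in $L^2$. A sufficiently long partial sum, multiplied by $1-\gamma/2$, satisfies (3). ∎

### A.6. Proof of Lemma 3

Let $v=H\mathbf 1_B$. Since $H$ is bounded on $L^3$, the function $F=\mathbf 1_B+iv$ is the boundary value of a function in the Hardy space $\mathcal H^3$ whose value at the origin is $b$. Its square and cube lie in $\mathcal H^1$, so $\int F^2=b^2$ and $\int F^3=b^3$. Taking real parts gives

$$b-\int v^2=b^2,\qquad b-3\int_Bv^2=b^3.$$

Both identities follow. ∎

### A.7. Proof of Lemma 4

Let $w\in[0,1/2]$ and $\nu=w/(1-w)\le1$. By Lemma 3, a set of measure $b>0$ contributes

$$G(b)=\frac{b(1-b^2)}{3(w+(1-w)b)}+\frac{(1-b)(2-b)}{3(1-w)}$$

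to the sum with weight $w$. Rearranging,

$$3(1-w)G(b)=3(1-b)-\nu\left(\frac{1-\nu^2}{\nu+b}+\nu-b\right).$$

Thus $G$ extends to a concave function on $[0,1]$ with $G(0)\ge0$. By Jensen's inequality the sum is at most $G(p)/p$, with equality for sets of equal measure. Writing $a=w+(1-w)p$, so that $1-a=(1-w)(1-p)$, we have

$$\frac{G(p)}p=\frac{a_T^2}{a}+\frac{b_T^2}{1-a}.$$

This equals $c_T^2$ at $a=a_T/c_T$.

It remains to check that this value of $a$ is admissible. We have $b_T^2/a_T^2=T(2T+1)/(T+2)\in[1,T^2]$, so $a\in[p,1/2]$. Hence $w_T=(a-p)/(1-p)$ lies in $[0,1/2]$. ∎

### A.8. Proof of Lemma 5

Put $d=x_k-z$. The rounding error $\xi=\{e^{\lambda_k}x_k+U_k\}-p(q_k+\frac12)$ is uniform on $A$ and independent of $\lambda_k$. By periodicity,

$$Z_k(z)=\frac WJ\,\phi(e^{\lambda_k}d-\xi).$$

Define

$$\psi(v)=\frac1p\int_A\phi(v-\xi)\,d\xi,\qquad\Psi(v)=\frac1J\int_0^v\frac{\psi(t)}t\,dt.$$

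If $\phi(u)=\sum_l\phi_l\sin(2\pi lu)$, then

$$\psi(v)=\sum_l\phi_l\frac{\sin\pi lp}{\pi lp}\sin(2\pi lv),\qquad H\mathbf 1_A(u)=\sum_{l\ge1}\frac{2\sin\pi lp}{\pi l}\sin(2\pi lu).$$

The Dirichlet integral and Parseval's identity give $\int_0^\infty\psi(t)\,dt/t=J$. Thus $\Psi$ is odd and bounded, and integration by parts for the tail gives

$$|\Psi(v)|\le C|v|,\qquad|\Psi(v)-\operatorname{sgn}v|\le C/|v|.\tag{13}$$

For $-L\le s\le s'\le S+L+2$, a change of variables gives

$$\mathbb E\big[Z_k(z)\mathbf 1\{s<\lambda_k\le s'\}\big]=\Psi(e^{s'}d)-\Psi(e^sd).$$

This proves (b). It also shows that

$$\mathbb E[\omega_j(\lambda_k)Z_k(z)]=\frac1L\int_0^L\Psi(e^{s_j+t}d)\,dt-\Psi(e^{-L}d).$$

The last term is at most $Ce^{-L}$ in absolute value. By (13), $|\Psi(v)|\le1+C\min(|v|,1/|v|)$, and this minimum is integrable against $dv/|v|$. This gives the first claim of (a). If $e^{s_j}|d|\ge1$, the integrand differs from $\operatorname{sgn}d$ by at most $Ce^{-t}$, which gives the second.

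For (c), the bound on $|Z_k|$ is immediate. Let $\chi(v)=p^{-1}\int_A\phi(v-\xi)^2\,d\xi$, so that

$$\mathbb EZ_k(z)^2=\frac W{J^2}\int_{-L}^{S+L+2}\chi(e^\lambda d)\,d\lambda.$$

By (3), the trigonometric polynomial $\chi$ has $\chi(0)\le1$ and mean at most one. Where $e^\lambda|d|\le1$, use $\chi(v)\le1+C|v|$. Where $e^\lambda|d|>1$, each nonconstant Fourier term has a uniformly bounded integral against $dv/v$. The whole integral is therefore at most $W+C$. ∎

### A.9. Proof of Lemma 6

**The inputs.** Choose a uniform coordinate $i$ and a center $z$ uniform on $[h,1-h]$. Independently for each client, draw $\zeta_k$ uniformly from $[0,1)$ and draw $u_k\in[0,1)$ with density $g_\sigma$. Set

$$\alpha_k=z-h\zeta_k,\qquad x_{k,i}=\alpha_k+h\{\zeta_k+u_k\}.$$

All other coordinates are independent and uniform. These choices are independent of the seed. Write $\Pr_\sigma$ for the resulting law.

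The value $x_{k,i}$ equals $z+hu_k$ with conditional probability $1-u_k$, and $z-h(1-u_k)$ otherwise. The density $g_0$ is even, and $0\le Q(u)\le\cot\pi u$ on $(0,1/2)$. Hence

$$\Pr\nolimits_\sigma(x_{k,i}>z\mid i,z)=\frac12+\frac{2\sigma\varepsilon'}{\|Q\|_1}\int_0^{1/2}(1-2u)Q(u)\,du=\frac12+\sigma\varepsilon'+O(1/S).$$

Moreover $g_\sigma\le C/(\Delta S)$, so $|x_{k,i}-z|\le\Delta$ has probability $O(1/S)$. The clients are independent given $(i,z)$. By Hoeffding's inequality, under $\Pr_1$ more than $(1/2+\varepsilon)K$ values exceed $z+\Delta$, except with probability $e^{-cK}$. The mirror statement holds under $\Pr_{-1}$.

Let $\hat x$ be the midpoint of the output for coordinate $i$, and let $\delta$ be the failure probability. It follows that

$$\Pr\nolimits_1(\hat x\le z)+\Pr\nolimits_{-1}(\hat x>z)\le2\delta+2e^{-cK}.\tag{14}$$

**Change of measure.** Condition on the seed, $i$, $z$ and all $\zeta_k$, whose joint law does not depend on $\sigma$. The messages are then independent. Message $k$ has the law $\Pi_{\sigma,k}$ obtained from the channel $f^{k,i,\alpha_k}$ at $\zeta_k$. Put

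$$D=\sum_k\max_{\sigma=\pm1}\mathrm{KL}(\Pi_{0,k}\|\Pi_{\sigma,k}).$$

Each ratio $\Pi_{\sigma,k}/\Pi_{0,k}$ has the form $1+u$ with $|u|\le\varrho$. On this range, $\ln^2(1+u)\le C(u-\ln(1+u))$. Under $\sigma=0$, each of the two sums $\sum_k\ln(\Pi_{0,k}/\Pi_{\pm1,k})$ therefore has mean at most $D$ and variance at most $CD$.

By Chebyshev's inequality, both sums are at most $D+C\sqrt D$ on a set of message vectors of probability at least $1/2$. Each vector in this set leads either to $\hat x\le z$ or to $\hat x>z$. Thus the conditional value of the left side of (14) is at least $\frac12\exp(-D-C\sqrt D)$.

The pair $(\alpha_k,\zeta_k)$ has density at most $1/(1-2h)$ on $[0,1-h]\times[0,1)$ and is independent of the seed and $i$. Hence $\mathbb ED\le\bar D$. The function $\exp(-D-C\sqrt D)$ is convex and decreasing in $D$. Jensen's inequality and (14) finish the proof. ∎

### A.10. Proof of Lemma 7

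For a bounded function $F\ge0$, put

$$m_F(\zeta)=\int F(\zeta+u)g_0(u)\,du,\qquad \eta_F(\zeta)=\int F(\zeta+u)(g_1-g_0)(u)\,du.$$

Since $Q$ is odd and $Q*F=P*HF$,

$$\eta_F=-\frac{2\varepsilon'}{\|Q\|_1}\,P*HF,\qquad|\eta_F|\le\varrho\,m_F.\tag{15}$$

Let $\mathsf k(a,b)=a\ln(a/b)-a+b$ and $\mathsf K_\sigma(F)=\mathsf k(m_F,m_F+\sigma\eta_F)$. Then

$$\mathrm{KL}(\Pi_0^\zeta\|\Pi_\sigma^\zeta)=\sum_t\mathsf K_\sigma(f_t)(\zeta).$$

Taylor's theorem gives $\mathsf k(a,b)\le(a-b)^2/(2\min(a,b))$. Each density (7) is at least its first term. Therefore, if $\int F>0$,

$$\mathsf K_\sigma(F)\le\frac{2\varepsilon'^2}{(1-\beta)\|Q\|_1^2}\cdot\frac{(P*HF)^2}{P*\big((1-w)\int F+wF\big)}.\tag{16}$$

**Part (a).** For $b>0$, the Cauchy–Schwarz inequality gives $(P*v)^2/(P*b)\le P*(v^2/b)$. Convolution with $P$ preserves integrals. Apply this to (16) with $F=\mathbf 1_{B_t}$, sum over $t$ and use Lemma 4. We obtain

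$$\mathcal D(f)\le\frac{2\varepsilon'^2c_T^2}{(1-\beta)\|Q\|_1^2},$$

and (6) gives the claim.

**Part (b).** Write $\mathcal I=\mathcal I(f)$, and split $f_t=f_t^{\rm lo}+f_t^{\rm hi}$ with

$$f_t^{\rm hi}=f_t\,\mathbf 1\{f_t>\sqrt S\,p_t\}.$$

The function $\mathsf k$ is convex and positively homogeneous, hence subadditive. So $\mathsf K_\sigma(f_t)\le\mathsf K_\sigma(f_t^{\rm lo})+\mathsf K_\sigma(f_t^{\rm hi})$.

*The low parts.* We have $\|P*Hf_t^{\rm lo}\|_2^2\le\sqrt S\,p_t\int f_t^{\rm lo}$. By (16) with $w=0$, these parts contribute $O(S^{-3/2})$ to $\mathcal D(f)$ in total.

*The mass of the high parts.* Let $\mu=\sum_t\int f_t^{\rm hi}$. The inequality $a\ln(a/b)\ge a-b$ shows that the low parts contribute at least $(1-\mu)-1=-\mu$ to $\mathcal I$. Therefore, for large $S$,

$$\frac\mu2\ln S\le\sum_t\int f_t^{\rm hi}\ln\frac{f_t}{p_t}\le\mathcal I+\mu,\qquad\mu\le\frac{\mathcal I}{\frac12\ln S-1}.\tag{17}$$

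*The divergence of the high parts.* Bound the convex function $u-\ln(1+u)$ by its chords on $[-\varrho,0]$ and $[0,\varrho]$. For a real constant $c_\varrho$, this gives

$$u-\ln(1+u)\le\frac{\kappa(\varrho/2)}{\varrho}|u|+c_\varrho u\qquad(|u|\le\varrho).$$

Put $F^{\rm hi}=\sum_tf_t^{\rm hi}$. Since $\mathsf k(a,a(1+u))=a(u-\ln(1+u))$, both signs $\sigma$ satisfy

$$\sum_t\mathsf K_\sigma(f_t^{\rm hi})\le\frac{\kappa(\varrho/2)}\varrho\sum_t\big|\eta_{f_t^{\rm hi}}\big|+|c_\varrho|\,\big|\eta_{F^{\rm hi}}\big|.\tag{18}$$

As $0\le F^{\rm hi}\le1$, (15) and (17) give

$$\|\eta_{F^{\rm hi}}\|_1\le\frac CS\|F^{\rm hi}\|_2\le\frac{C\sqrt\mu}S=\frac{o(1)(1+\mathcal I)}S.$$

For the first term of (18), we use Pichorides' sharp form of Zygmund's inequality [16]: for every $a>2/\pi$ there is $C_a$ such that every real $F\in L\log L(\mathbb T)$ satisfies

$$\|HF\|_1\le a\int|F|\ln^+|F|+C_a.$$

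Apply it to $f_t^{\rm hi}(\ln S)/p_t$, multiply by $p_t/\ln S$ and sum over $t$. By (17),

$$\sum_t\|Hf_t^{\rm hi}\|_1\le a\big(\mathcal I+\mu+\mu\ln\ln S\big)+\frac{C_a}{\ln S}\le a\mathcal I+o(1)(1+\mathcal I).$$

Convolution with $P$ contracts $L^1$. Combining this estimate with (6), (15), (18) and $2\varepsilon'\le\varrho$ yields

$$\mathcal D(f)\le\frac{(a\pi/2)\,\kappa(\varrho/2)\,\mathcal I+o(1)(1+\mathcal I)}S.$$

The error is uniform in $f$, and $a>2/\pi$ is arbitrary. This proves (b). ∎
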